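# The Price of Truthfulness in Corruption-Robust Bandit Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated ad auctions in which agents learn their values from the impressions they win, while an adversary corrupts the feedback in $C$ of the $T$ rounds. Without incentives, the optimal regret is of order $\sqrt T+C$. We determine what it becomes when honest bidding must be a dominant strategy, even approximately. For any fixed number $K\ge3$ of agents and known $C$, the answer is $\tilde\Theta(\sqrt T+C^{2/3}T^{1/3})$. For unknown $C$, regret $R$ on clean data forces regret of order $T\min\{1,(C/R)^2\}$, and one mechanism attains this curve for all $C$ at once, for both welfare and revenue. The mechanism is exactly truthful for agents who know their values, and it never pays an agent. The lower bound allows arbitrary messages and payments, and it needs only oblivious corruption. With two agents, the quadratic term disappears.

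## 1. Introduction

A platform that sells an ad slot faces a multi-armed bandit problem: the worth of an ad can be learned only by displaying it. Often the advertisers are learning too, since they find out what a click is worth only from the purchases that follow.

This process is open to two kinds of manipulation. Advertisers may misreport what they know, which motivates truthful bandit mechanisms (Devanur & Kakade, 2009; Babaioff et al., 2014). The feedback may also be tampered with, which motivates corruption-robust algorithms (Lykouris et al., 2018; Gupta et al., 2019).

Abernethy et al. (2020) asked for protection against both, and observed that the known defenses work against each other. Their mechanism has regret $\tilde O(KT^{2/3}+\sqrt{CT})$, even when agents learn their values. They gave no lower bound, so it remained open whether the conflict is inherent. For agents who know their values, Xu et al. (2023) later reduced the corruption term for welfare to $\tilde O(C)$, which suggests that it is not.

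Both truthfulness arguments hold the rivals' bids fixed. A dominant strategy must also be optimal against rivals who react to past allocations, as learning rivals do. This creates a difficulty. A robust mechanism has to let agents revise their bids, since their early data may have been corrupted. But a rival who can revise her bid can also retaliate. We therefore ask:

*How much robustness to corruption must a mechanism give up in order to be truthful?*

**Our results.** We answer this question up to logarithmic factors for every fixed $K$. Define the *loss* of a mechanism as the largest of its welfare regret, its revenue regret, and the gain an agent can obtain by deviating. The table gives the optimal loss under oblivious corruption. Its last two rows also hold under adaptive corruption.

| | $C$ known | $C$ unknown, loss $R\ge\sqrt T$ on clean data |
|---|---|---|
| No incentive constraint | $\sqrt T+C$ | $R+C$ |
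| $K=2$ strategic agents | $\sqrt T+C$ | $R$ until $C\approx R$, then $T$ |
| $K\ge3$ strategic agents | $\sqrt T+C^{2/3}T^{1/3}$ | $R+T(C/R)^2$ until $C\approx R$, then $T$ |

Thus truthfulness has a polynomial price even when $C$ is known. When $C$ is unknown, sublinear loss for every $C=o(T)$, the goal set by Abernethy et al., is impossible against reactive rivals. On the positive side, for fixed $K$ and known $C$, our upper bound improves both terms of theirs, and it holds against such rivals.

For general $K$, the upper bound is $\tilde O(\sqrt{KT}+(KC)^{2/3}T^{1/3})$. It is also tight in $K$ when the adversary sees the displayed ad and $K^4C\le T$. We do not determine the dependence on $K$ in the other cases.

**Our techniques.** The lower bound shows that the displayed ads can reveal very little about an agent who is nearly tied for first place. Otherwise her rivals could use what they see to decide whether to overtake her, and present the change as recovery from corruption. With three agents, however, we can move from a full tie to a profile with two clear leaders through near-ties alone. Low regret forces the displayed ads to change along this path.

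The upper bound is a bisection auction on a randomly scaled price range, with trial impressions between bids. An agent who departs from her rivals' answers fixes her own outcome, so nobody can retaliate against her. The winner is usually found long before the second price is known precisely. The auction then continues for a short random time, with the winner kept secret, and this gives an unbiased estimate of the price.

**Related work.** The closest negative result is due to Braverman et al. (2019). They show that adversarial no-regret algorithms admit collusive approximate equilibria with negligible revenue, and they ask whether a mechanism can keep learning without inviting collusion. Our lower bound concerns welfare, allows arbitrary payments, and is tight in the corruption level.

Mechanisms for agents who learn their values were studied by Nazerzadeh et al. (2008) and Kandasamy et al. (2023), who also measure truthfulness by the gain from deviating. The latter prove a $T^{2/3}$ lower bound on the expected maximum of several realized regrets. Like Abernethy et al., we bound each expectation separately, so that result does not apply. Ben Yahmed et al. (2024) obtain $\tilde O(\sqrt{KT})$ revenue regret without corruption, when agents cannot overstate rewards. Babaioff et al. (2015) obtain square-root regret, using rebates, for agents who know their values per click.

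Our mechanism builds on the bisection auction of Grigorieva et al. (2007). Its payments estimate the integral of Myerson (1981) at a random lower bid, an idea of Archer et al. (2004). Random truncation as a way of removing bias is standard in simulation (Rhee & Glynn, 2015).

## 2. Model

**Auctions with learning agents.** There are $K\ge2$ agents and $T\ge2K$ rounds. In each round the principal displays at most one ad. Each impression of agent $j$ independently yields a click with probability $\rho_j$, and a click yields an income in $[0,1]$ with mean $\mu_j$. The *reward* of an impression is its income, or zero if there is no click. Its mean $\theta_j=\rho_j\mu_j$ is the agent's *value*. Nobody is given these parameters.

The displayed ad is public. The click is seen by the principal and the displayed agent, and the income by that agent alone. Between rounds, agents may exchange private messages with the principal, but not with each other. At the end, agent $j$ has received $N_j$ impressions and pays $P_j$. Her utility is $\theta_jN_j-P_j$.

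A *strategy* is any randomized rule for choosing messages from what the agent has seen. A *protocol* is a mechanism together with a recommended strategy for each agent.

**Adversarial corruptions.** An adversary may replace the observed click and income in at most $C$ rounds. This changes the feedback but not the values $\theta_j$. The adversary knows the instance and sees the public history, all feedback, and the ad currently displayed. It does not see private messages or the principal's private coins. It is *oblivious* if it chooses its rounds and replacements in advance.

**Regret.** Let $\theta_{(1)}\ge\theta_{(2)}$ be the two largest values. With all agents following their recommended strategies, define
$$\mathrm{WelReg}(C)=\sup\mathbb E\Big[T\theta_{(1)}-\sum_j\theta_jN_j\Big],\qquad \mathrm{RevReg}(C)=\sup\mathbb E\Big[T\theta_{(2)}-\sum_jP_j\Big].$$
The suprema are over instances and adversaries with budget $C$.

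**Truthfulness requirement.**

**Definition 1.** $\mathrm{Gain}(C)$ is the supremum of the expected utility an agent can gain by abandoning her recommended strategy. It is taken over instances, adversaries with budget $C$, strategies of her rivals, and her deviations. A mechanism whose messages are bids is *truthful* if always bidding $\theta_j$ maximizes agent $j$'s expected utility against all rival strategies and all adversaries.

We write $\mathrm{Loss}(C)=\max\{\mathrm{WelReg}(C),\mathrm{RevReg}(C),\mathrm{Gain}(C)\}$.

Our mechanism takes bids in $[0,1]$ per impression, and recommends bidding the average observed reward. Section 5 converts it to pay-per-click form. Its guarantees hold for a larger class of strategies, adapted from Abernethy et al. (2020).

Let $\mathcal E$ be the event that, for every $j$ and $N\le T$, the averages of the first $N$ uncorrupted rewards and clicks of agent $j$ are within $\sqrt{2\ln T/N}$ of their means. Hoeffding's inequality gives $\Pr(\mathcal E)\ge1-2/T^2$. On $\mathcal E$, the observed averages have error at most
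$$w(N)=\sqrt{2\ln T/N}+C/N .$$

**Definition 2.** A strategy is *$\gamma$-confidence bidding* if, on $\mathcal E$, every bid made after $N$ impressions is within $\gamma w(N)$ of the agent's value.

The recommended strategy is 1-confidence bidding, and it does not use $C$.

## 3. A truthful corruption-robust mechanism

**Description of our mechanism.** The mechanism has one integer parameter $1\le n\le T/(2K)$. Put
$$L=\lfloor\log_2(T/(Kn))\rfloor,\qquad \nu_r=n2^r,\qquad A_r=(L-r+1)\nu_r .$$
Then $A_1\le\dots\le A_L=\nu_L\le T/K$, and
$$A_r=\tfrac12\nu_{r+1}+\tfrac12A_{r+1}\qquad(r<L).\tag{1}$$

The principal announces a uniformly random $\Lambda\in(1,2]$. She also secretly draws $G$, with $\Pr(G=g)=2^{-g}$ for $g\ge1$. Phase $r$ produces a digit $d_r\in\{0,1\}$. Write
$$\delta_r=\Lambda2^{-r},\qquad \ell_r=\sum_{s\le r}d_s\delta_s,\qquad I_r=[\ell_r,\ell_r+\delta_r),\qquad m_r=\ell_{r-1}+\delta_r .$$
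The *threshold* $m_r$ is the midpoint of $I_{r-1}$. A bid in phase $r$ is *high* if it is at least $m_r$, and *low* otherwise.

> **Algorithm 1 (Bisection with trials).** Set $S_1=[K]$. For $r=1,\dots,L$:
>
> 1. Display the agents of $S_r$ in round-robin order until each has $\nu_r$ impressions in total.
> 2. Announce $m_r$ and collect sealed bids. Let $H$ be the set of agents in $S_r$ who bid high, excluding any previously named leader.
> 3. If there is no leader yet and $H=\{i\}$, secretly name $i$ the *leader*, and set $r^\star=r$ and $d_r=0$. Otherwise set $d_r=\mathbf 1\{H\ne\emptyset\}$.
> 4. If there is a leader and $r=r^\star+G$, exit the loop.
> 5. If $d_r=0$, set $S_{r+1}=S_r$. Otherwise let $S_{r+1}$ consist of $H$ and the leader, if there is one.
>
> After the loop, each agent $j$ who was removed in step 5, say in phase $e_j$, is topped up to $A_{e_j}$ impressions. All remaining rounds go to the leader, or to $\min S_{L+1}$ if there is no leader.

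To define the payment of agent $i$, let
$$W_s=T-\sum_{j\notin S_s}A_{e_j}-(|S_s|-1)A_s,\qquad Q_r=\sum_{s\le r}d_s\delta_sA_s .$$
For $s\le L$, let $Y_s=A_s$ if $d_s=1$, and $Y_s=W_s$ if $d_s=0$. Let $Y_{L+1}=W_L$ if $i=\min S_{L+1}$, and $Y_{L+1}=A_L$ otherwise. A non-leader *falls behind* in the first phase in which she bids low while another remaining agent bids high. The payment is
$$P_i=\begin{cases}N_i(\ell_{r-1}-Q_{r-1}/A_r)&\text{if $i$ falls behind in phase $r$,}\\ m_{r^\star}N_i-Q_{r^\star}-\delta_{r^\star}Y_{\min\{r^\star+G,\,L+1\}}&\text{if $i$ is the leader,}\\ \ell_LN_i-Q_L&\text{otherwise.}\end{cases}$$
Each case uses only quantities observed in the run. Since $W_s-W_{s+1}=(|S_{s+1}|-1)(A_{s+1}-A_s)$, we have
$$A_1\le\dots\le A_L\le W_L\le\dots\le W_1.\tag{2}$$

**Truthfulness.** A *scenario* fixes the instance, the adversary, and all randomness except $G$. The next lemma shows that in every scenario an agent simply chooses from a fixed menu.

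**Lemma 1.** *Fix a scenario, an agent $i$, and her rivals' strategies. There is a partition of $[0,\Lambda)$ into intervals, called cells, and a nondecreasing function $x:[0,\Lambda)\to[0,T]$ that is constant on cells, with the following property. Every strategy of $i$ selects one cell $[a,b)$, and*
$$\mathbb E_G[N_i]=x(a),\qquad \mathbb E_G[P_i]=a\,x(a)-U(a),\qquad\text{where } U(y)=\int_0^yx(z)\,dz .$$
*The selected cell is reached by repeatedly bisecting $[0,\Lambda)$, keeping the upper half after each high bid of hers and the lower half after each low bid.*

*Proof.* Define the *main line* as the run in which $i$ bids high exactly when some remaining rival does. It names no leader and never removes $i$. It depends on neither $G$ nor her strategy. In this proof, $d_s,I_s,Y_s,Q_s$ refer to the main line.

The cells are $J_s=I_{s-1}\setminus I_s$ for $s\le L$, and $J_{L+1}=I_L$. Set $x=Y_s$ on $J_s$. From left to right, we meet the cells with $d_s=1$ in increasing order of $s$, then $J_{L+1}$, then the cells with $d_s=0$ in decreasing order of $s$. Hence $x$ is nondecreasing by (2), and $U(\ell_s)=Q_s$.

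Given a strategy of $i$, let $r$ be the first phase in which her answer, high or low, differs from the main line. Put $r=L+1$ if there is none. Until then the actual run is the main line. We check the formulas for the cell $J_r$.

*Case $r=L+1$.* She receives $Y_{L+1}$ impressions and pays $\ell_LY_{L+1}-Q_L$, as required.

*Case $d_r=1$.* She falls behind in phase $r$, and $a=\ell_{r-1}$. By the payment rule, it suffices to show that $\mathbb E_G[N_i]=A_r$. If at least two rivals bid high, she is removed and receives exactly $A_r$.

Otherwise a rival becomes the leader. We claim that if $i$ is still present when the actual run passes step 4 of a phase $s\ge r$, then her expected final count is $A_s$. This is immediate if $s=L$ or if she is removed in phase $s$. If neither holds, the next phase exits with conditional probability $1/2$, leaving her $\nu_{s+1}$ impressions. So the claim follows from (1) by backward induction. Take $s=r$.

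*Case $d_r=0$.* She becomes the leader, and $a=m_r$. The claim just proved applies to each other member of $S_r$, so $\mathbb E_G[N_i]=W_r$.

From phase $r$ on, the algorithm updates the digits and the sets $S_s$ exactly as if she had copied her rivals. By induction on the rounds, the rivals and the adversary see the same history as on the main line, and act the same way, until the loop exits. The value of $Y$ in her payment is therefore the main-line value. Finally,
$$\delta_r\,\mathbb E_G\big[Y_{\min\{r+G,L+1\}}\big]=\sum_{s=r+1}^L\delta_sY_s+\delta_LY_{L+1}=\int_{I_r}x=U(m_r)-Q_r .$$
Thus $\mathbb E_G[P_i]=m_rW_r-U(m_r)$. ∎

**Theorem 2.** *Algorithm 1 has the following properties, with utilities taken in expectation over $G$ alone.*

1. *It is truthful in every scenario.*
2. *In every run, $P_i$ lies between $0$ and $N_i$ times the highest bid of agent $i$.*
3. *For every strategy there is a 2-confidence bidding strategy that does at least as well in every scenario in $\mathcal E$, against all rival strategies.*

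*Proof.* (1) By Lemma 1, the cell $J=[a,b)$ gives utility $U(a)+x(a)(\theta_i-a)$. This is a tangent of the convex function $U$, evaluated at $\theta_i$. Hence
$$U(\theta_i)-T\operatorname{dist}(\theta_i,J)\ \le\ \text{utility}\ \le\ U(\theta_i).\tag{3}$$
Truthful bidding selects the cell that contains $\theta_i$.

(2) We have $0\le Q_s\le\ell_sA_s$. The leader's count is at least $A_L$ and at least the value of $Y$ in her payment. So $0\le P_i\le aN_i$ in all three cases, where $a$ is the left endpoint of her cell. This endpoint is zero or a threshold at which she bid high.

(3) Follow the given strategy, but clip each bid to within $w(N)$ of the average observed reward. Suppose the first answer that clipping changes goes from low to high, at threshold $m$. From then on, bid the lower end of the confidence interval.

If her cell was already determined, nothing changes. Otherwise the old cell lies to the left of $m$, and on $\mathcal E$ the new cell has its left endpoint in $[m,\theta_i]$. By convexity, the new tangent is at least as high at $\theta_i$. A change from high to low is symmetric. ∎

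**Welfare and revenue guarantees.** A confidence bidder can answer incorrectly only when a threshold is close to her value, and the random scale makes this rare. Put $\sigma_s=\gamma w(\nu_s)$, and let $\Gamma_s=\{k\delta_s:k\text{ a positive odd integer}\}$, which contains $m_s$. Define
$$\xi(y)=\max\{\sigma_s:\ s\le L,\ \operatorname{dist}(y,\Gamma_s)\le\sigma_s\},$$
with $\xi(y)=0$ if no $s$ qualifies.

**Lemma 3.** *For every fixed $y$, we have $\mathbb E_\Lambda[\xi(y)]\le\gamma^2\big(8L\ln T/n+4C^2/n^2\big)$.*

**Theorem 4.** *Let*
$$B=Kn\log^2T+\gamma^2\Big(\frac{T\log^2T}{n}+\frac{TC^2}{n^2}\Big).$$
*If all agents are $\gamma$-confidence bidding, Algorithm 1 has expected welfare and revenue regret $O(B)$. An agent who is $\gamma$-confidence bidding can gain at most $O(B)$ by deviating, whatever her rivals do. In particular, if $R=Kn\ge\sqrt{KT}$, then simultaneously for all $C$,*
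$$\mathrm{Loss}(C)=O\big(R\log^2T+T(KC/R)^2\big).$$

*Proof sketch.* An agent who falls behind in phase $r$ is within $O(\delta_r+\xi)$ of the best value. She receives $A_r$ impressions in expectation, and $\delta_rA_r=O(nL)$. Every agent pays nearly $\ell_L$ per impression in expectation, and $\ell_L$ tracks the second value. The complete proofs of Lemma 3 and Theorem 4 are in Appendix A. ∎

## 4. The trade-off is unavoidable

We now allow any protocol, with arbitrary messages and with payments of either sign.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for every protocol and every integer $C\ge\log_2T$. Write $R=\mathrm{WelReg}(0)$.*

1. *If $K\ge3$, then even against oblivious adversaries,*
$$\mathrm{WelReg}(C)+\mathrm{Gain}(0)\ \ge\ cT\min\{1,(C/R)^2\}.$$
2. *If $K=2$ and $C\ge R/c$, the left side is at least $cT$, again against oblivious adversaries.*
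3. *If $K\ge3$ and the adversary sees the displayed ad, the left side is at least $cT\min\{1,\,C/R,\,(KC/R)^2\}$.*

All instances in the proof have $\rho_j=1$ and Bernoulli incomes, so they are described by the vector $\theta$. Put
$$\Phi=\mathrm{WelReg}(C)+\mathrm{Gain}(0)+1,\qquad t=\lceil480R\rceil .$$
A protocol with obedient agents is a bandit algorithm, so $R=\Omega(\sqrt{KT})$ by Lemma 11. It therefore suffices to bound $\Phi$ from below. We may assume $t\le T$, since otherwise $\Phi\ge R=\Omega(T)$.

Let $F$ be any event determined by the ads displayed in the first $t$ rounds. Let $f(\theta)$ be its probability under the recommended strategies, without corruption. The key step is that $f$ changes slowly near a tie for first place.

**Lemma 6.** *Let $\theta\in[3/8,5/8]^K$ and $0<\eta\le\min\{1/16,\,C/(48t)\}$. Suppose that $\max_{j\ne i}\theta_j\in[\theta_i,\theta_i+\eta]$, and let $\theta'$ be obtained by raising $\theta_i$ by $\eta$. Then*
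$$f(\theta')-f(\theta)\le\frac{2\Phi}{\eta T}.$$

*Proof.* Write $y=\theta_i$ and $y'=y+\eta$.

*Reactive rivals.* Let each rival $j$ ignore her real incomes and run her recommended strategy on synthetic Bernoulli incomes. Their mean is $\theta_j$ in the first $t$ rounds. Afterwards it is $\theta_j+2\eta$ if $F$ occurred, and $\theta_j-2\eta$ otherwise. This is a valid strategy because $F$ is public.

Against these rivals, and without corruption, let $X(v)$ and $p(v)$ be the expected impressions and payment of agent $i$ when she runs her recommended strategy on Bernoulli$(v)$ incomes. Incomes are private, so she can do this whatever her true value is. Hence
$$yX(y)-p(y)\ge yX(y')-p(y')-\mathrm{Gain}(0),$$
and the same holds with $y$ and $y'$ exchanged. Adding the two inequalities gives
$$X(y)-X(y')\le2\,\mathrm{Gain}(0)/\eta.\tag{4}$$

*Each reaction looks like corruption.* Consider two further experiments, labelled $+$ and $-$, in which everybody is obedient and rival $j$ has true value $\theta_j\pm2\eta\in[1/4,3/4]$. Agent $i$ has value $y'$ in experiment $+$ and value $y$ in experiment $-$.

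An oblivious adversary marks each of the first $t$ rounds independently with probability $8\eta$. In a marked round, it replaces the income of any displayed rival $j$ by a Bernoulli variable with mean $\theta_j\pm2\eta\mp1/4$. Rival $j$ then observes independent Bernoulli incomes, with mean $\theta_j$ up to round $t$ and mean $\theta_j\pm2\eta$ afterwards.

The expected number of marks is $8\eta t\le C/6$. By Lemma 10, the number of marks exceeds $C$ with probability at most $2^{-C}\le1/T$. Comparing with the adversary that stops after $C$ marks, we see that both experiments have welfare regret at most $R'=\mathrm{WelReg}(C)+1$.

In experiment $+$, some rival is better than $i$ by at least $\eta$, so $\mathbb E[N_i]\le R'/\eta$. In experiment $-$, agent $i$ is better than every rival by at least $\eta$, so $\mathbb E[T-N_i]\le R'/\eta$.

*Coupling.* The run defining $X(y')$ can be coupled with experiment $+$ so that the two agree for $t$ rounds, and agree throughout on the event $F$. This event has probability $f(\theta')$. Likewise, the run defining $X(y)$ agrees with experiment $-$ outside $F$, and in that run $F$ has probability $f(\theta)$. Therefore
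$$X(y')\le T\big(1-f(\theta')\big)+R'/\eta,\qquad T-X(y)\le Tf(\theta)+R'/\eta .$$
Adding these inequalities and using (4) proves the lemma. ∎

*Proof of Theorem 5, parts 1 and 2.* Suppose $K\ge3$, and start with all values equal to $3/8$. Name the agents so that agents 1 and 2 receive the fewest expected impressions in the first $t$ rounds. Together they expect at most $2t/K$.

Let $F$ be the event that together they receive at least $5t/(2K)$ of these rounds. By Markov's inequality, $f\le4/5$ at the starting profile.

Now suppose that $\theta_1=\theta_2\ge1/2$ and that the other values remain $3/8$. Outside $F$, at least $t/6$ of the first $t$ rounds go to neither agent, because $K\ge3$. Each such round costs at least $1/8$. So $1-f\le48R/t\le1/10$.

Let $\eta=\min\{1/16,\,C/(48t)\}$. Pass from the first profile to one of the second kind by repeatedly raising $\theta_1$ by $\eta$ and then raising $\theta_2$ by $\eta$. This takes $\lceil1/(8\eta)\rceil\le1/(4\eta)$ pairs of steps, and Lemma 6 applies to every step. Hence
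$$\frac1{10}\le\frac1{4\eta}\cdot\frac{4\Phi}{\eta T},\qquad\text{that is,}\qquad\Phi\ge\frac{\eta^2T}{10}.$$
This proves part 1.

For $K=2$ and $C\ge3t$, take $\theta=(1/2,17/32)$, $i=1$ and $\eta=1/16$. Let $F$ be the event that agent 1 receives at least half of the first $t$ rounds. The gap is $1/32$ at both $\theta$ and $\theta'$, so $f(\theta)$ and $1-f(\theta')$ are at most $64R/t<1/4$. Lemma 6 gives $\Phi\ge T/64$. ∎

Part 3 is proved in Appendix B.

**Corollary 7.** *For fixed $K\ge3$ and $C\le T$, the optimal value of $\mathrm{Loss}(C)$ over all protocols is*
$$\tilde\Theta\big(\sqrt T+C^{2/3}T^{1/3}\big).$$
*If the adversary sees the displayed ad, then for all $K\ge3$ with $K^4C\le T$ it is $\tilde\Theta\big(\sqrt{KT}+(KC)^{2/3}T^{1/3}\big)$.*

*Proof.* For the upper bounds, apply Theorem 4 with $n=\lceil\max\{\sqrt{T/K},(TC^2/K)^{1/3}\}\rceil$. If this exceeds $T/(2K)$, the bounds are trivial.

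For the lower bounds, substitute $R\le\mathrm{Loss}(C)$ in Theorem 5 and solve for $\mathrm{Loss}(C)$. Part 1 gives order $C^{2/3}T^{1/3}$. Part 3 gives order $\min\{\sqrt{CT},(KC)^{2/3}T^{1/3}\}$, and the second term is the smaller one when $K^4C\le T$. Lemma 11 supplies the term $\sqrt{KT}$, which also covers the case $C<\log_2T$. ∎

**Remark 1.** The proof also applies in the formulation of Abernethy et al. (2020), where a regret bound must hold for all confidence bidders and any bid is admissible in the first $C$ rounds. Replace "run the recommended strategy on Bernoulli$(v)$ incomes" by "bid $v$". Truthfulness then gives (4) with right side zero, and experiments $\pm$ are admissible once $C\ge t$.

So a truthful mechanism with regret $\tilde O(T^{2/3})$ on clean data has linear regret at some $C=\tilde O(T^{2/3})$. Their regret bound is therefore incompatible with truthfulness against reactive rivals.

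## 5. Extensions

Algorithm 1 prices impressions. If the principal is given $C$, it can be run as a pay-per-click auction with unknown click-through rates.

**Proposition 8.** *Given $C$, there is a protocol with per-click bids that satisfies the bound on $\mathrm{Loss}(C)$ in Theorem 4. It charges only for clicks, at a price between zero and the agent's highest bid.*

*Proof.* Suppose an agent has $N$ impressions and observed click rate $\hat\rho$. Convert her per-click bid $b\in[0,1]$ into the bid $b\,(\hat\rho-2w(N))^+$ for Algorithm 1. At the end, divide $P_i$ equally among her clicks, capping the price at her highest bid. Recommend bidding the average observed income per click. After conversion, this is 3-confidence bidding.

On $\mathcal E$ the full amount $P_i$ is collected, under any strategies. Indeed, if $P_i>0$, then $P_i\le m_sN_i$ for some phase $s$ in which she bid high. Her per-click bid $b$ in that phase satisfies $m_s\le b(\rho_i-w(\nu_s))$. Since $N_i\ge\nu_s$, she has at least $N_i(\rho_i-w(\nu_s))$ observed clicks.

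So the cap changes expected payments by $O(1)$, and Theorem 4 applies. ∎

We do not claim exact truthfulness for this version. Finally, part 1 of Theorem 5 really needs a third agent.

**Proposition 9.** *For $K=2$ and every integer $n\in[\sqrt T,T/4]$, there is a protocol with $\mathrm{Loss}(C)=O(n\log^2T)$ for all $C\le n$.*

Two nearly tied agents can simply alternate, so the displayed ads reveal nothing while they are bidding. The proof is in Appendix C.

# Supplementary Material

## A. Omitted proofs from Section 3

### A.1. Proof of Lemma 3

The point $k\delta_s$ has density $2^s/k$ on $[k2^{-s},2k2^{-s}]$. Fix $z$, and let $k_0$ be the smallest odd $k$ whose range contains $z$, if there is one. All such $k$ lie in $[k_0,2k_0]$, so there are at most $k_0$ of them. Their densities at $z$ therefore sum to at most $2^s$.

It follows that $\Pr(\operatorname{dist}(y,\Gamma_s)\le\sigma_s)\le2^{s+1}\sigma_s$, and so
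$$\mathbb E[\xi(y)]\le\sum_{s=1}^L2^{s+1}\sigma_s^2\le\gamma^2\sum_{s=1}^L2^{s+2}\Big(\frac{2\ln T}{n2^s}+\frac{C^2}{n^24^s}\Big)\le\gamma^2\Big(\frac{8L\ln T}{n}+\frac{4C^2}{n^2}\Big).\qquad∎$$

### A.2. Proof of Theorem 4

Regrets are at most $T$ and utilities lie in $[-T,T]$, so the complement of $\mathcal E$ contributes $O(1)$. Fix a scenario in $\mathcal E$. We bound expectations over $G$, and then average over $\Lambda$ using Lemma 3.

**Gain.** Suppose $\theta_i$ lies outside the closure of her cell $J$. The nearer endpoint of $J$ is a threshold $m_s$ at which she answered incorrectly, so $|\theta_i-m_s|\le\sigma_s$. Thus $\operatorname{dist}(\theta_i,J)\le\xi(\theta_i)$. By (3), her gain from deviating is at most $T\xi(\theta_i)$.

**Preliminaries for regret.** Now let all agents be confidence bidding. The symbols $d_s,\ell_s,S_s,Q_s$ refer to the *full run*, in which step 4 never exits. This is the leader's main line, if there is a leader. The identity of the leader and the phases in which agents fall behind do not depend on $G$. The definitions give
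$$\delta_{r-1}A_r\le4nL,\qquad Q_L\le2nL^2,\qquad T\delta_L\le4Kn .$$
We use two facts.

(a) *If an agent with value at least $y$ bids low at a threshold $m_s\le b$, then $y\le b+\xi(y)$.* Indeed, if $y>b$, then $0<y-m_s\le\sigma_s$, so $\xi(y)\ge\sigma_s\ge y-b$.

(b) *Suppose $\theta_{(1)}\le a+D$ with $D\ge\xi(\theta_{(1)})$. If $a=0$, or if agent $j$ bids high at $a=m_s$, then $\theta_{(1)}-\theta_j\le2D$.* The case $a=0$ is clear. Otherwise $\theta_{(1)}\ge\theta_j\ge a-\sigma_s$. If $\sigma_s>D$, then $|\theta_{(1)}-a|\le\sigma_s$, which gives the contradiction $\xi(\theta_{(1)})\ge\sigma_s>D$. So $\sigma_s\le D$, and the claim follows.

**Welfare.** Write $\xi=\xi(\theta_{(1)})$. Let $r\le L+1$ be such that no leader is named before phase $r$.

Either the right endpoint of $I_{r-1}$ is $\Lambda$, or the best agent has bid low at a threshold no larger than that endpoint. She did so at the endpoint itself if she is in $S_r$, and in the phase of her removal otherwise. By (a), $\theta_{(1)}\le\ell_{r-1}+\delta_{r-1}+\xi$.

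Every $j\in S_r$ bid high at $\ell_{r-1}$, unless $\ell_{r-1}=0$. By (b),
$$\theta_{(1)}-\theta_j\le2\delta_{r-1}+2\xi\qquad(j\in S_r).$$
This covers each agent who falls behind in phase $r$; she receives $A_r$ impressions in expectation. With $r=L+1$, it also covers the survivors when there is no leader.

If there is a leader and she is not the best agent, then the best agent bid low at a threshold at most $m_{r^\star}$. By (a) and (b), the leader's value is within $2\xi$ of $\theta_{(1)}$. Summing over agents, the welfare regret is at most
$$2T\xi(\theta_{(1)})+8KnL+8Kn .$$

**Revenue.** We claim that every agent satisfies
$$\mathbb E_G[P_j]\ge\ell_L\,\mathbb E_G[N_j]-4nL-Q_L .$$
An agent who falls behind in phase $r$ pays $\ell_{r-1}A_r-Q_{r-1}$ in expectation, and $\ell_{r-1}\ge\ell_L-\delta_{r-1}$. The leader pays $m_{r^\star}W_{r^\star}-U(m_{r^\star})$ in expectation, and monotonicity of $x$ gives $U(m_{r^\star})\le Q_L+(m_{r^\star}-\ell_L)W_{r^\star}$. For any other agent the claim is immediate. So the expected revenue is at least $T\ell_L-6KnL^2$.

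At least one of the two best agents is not the leader. If she is removed in the full run, she bid low at a threshold at most $\ell_L$. Otherwise she bid low at $\ell_L+\delta_L$, unless this number is $\Lambda$. By (a), $\theta_{(2)}\le\ell_L+\delta_L+\xi(\theta_{(2)})$. The revenue regret is therefore at most
$$T\xi(\theta_{(2)})+4Kn+6KnL^2 .$$

Lemma 3 now gives all three bounds. The last statement of the theorem follows because $T/n\le R$ when $R=Kn\ge\sqrt{KT}$. ∎

## B. Omitted proof from Section 4

*Proof of Theorem 5, part 3.* Keep the starting profile, the agents 1 and 2, and the event $F$ from part 1. Put
$$M=\lceil5t/(2K)\rceil,\qquad\eta_0=\min\{1/16,\,C/(48t)\},\qquad\eta_1=\min\{1/16,\,C/(48M)\}.$$
Then $\eta_0\le\eta_1$. Also $M=O(R/K)$, because $R=\Omega(K)$.

We first show that Lemma 6 holds for all $\eta\le\eta_1$, provided that $\{i,j\}=\{1,2\}$, that $\theta_j\in[\theta_i,\theta_i+\eta]$, and that all other values are at most $\theta_i-\eta$.

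Call an impression of $j$ *early* if it is among her first $M$ and occurs by round $t$. The event $F$ is publicly decided before any later impression of hers. Indeed, by then either round $t$ has passed, or she has received $M$ impressions and $F$ holds.

Modify the proof of Lemma 6 as follows. Only rival $j$ reacts, and she changes her synthetic mean after her early impressions. In experiments $\pm$, only her value is shifted, and the adversary marks only her early impressions. The expected number of marks is at most $8\eta M\le C/6$.

Both couplings remain valid, and $F$ keeps its probabilities, because $F$ is decided before the runs can differ. Both gaps are still at least $\eta$, by the assumption on the other values. So the same conclusion follows.

Now take the first pair of steps with $\eta=\eta_0$, using the original lemma. From a profile with $\theta_1=\theta_2=y$, take the next pair with $\eta=\min\{y-3/8,\eta_1\}$, until $y\ge1/2$. These step sizes start at $\eta_0$ and double until they reach $\eta_1$. So the sum of $1/\eta$ over all pairs is at most $3/\eta_0+1/(4\eta_1^2)$, and
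$$\frac1{10}\le\frac{4\Phi}{T}\Big(\frac3{\eta_0}+\frac1{4\eta_1^2}\Big).$$
Thus $\Phi=\Omega(T\min\{\eta_0,\eta_1^2\})$, as claimed. ∎

## C. Omitted proof from Section 5

*Proof of Proposition 9.* Use $L,\nu_r,A_r,G$ from Section 3, and put $\kappa=1+\sqrt{2\ln T}$. Since $2^L\le n$ and $C\le n$, we have $w(\nu_r)\le\kappa2^{-r}$.

In phase $r$, the two agents alternate until each has $\nu_r$ impressions. They then submit sealed bids $b_j^r\in[0,1]$. For $r\ge2$, the principal clips $b_j^r$ to within $3\kappa2^{-r}$ of $b_j^{r-1}$. Nothing is announced. The recommendation is again to bid the average observed reward.

Let $r$ be the first phase with $|b_1^r-b_2^r|>6\kappa2^{-r}$, or $r=L$ if there is none. The higher bidder in that phase wins, with ties broken arbitrarily. The phases continue until $\tau=\min\{r+G,L\}$, after which the winner receives all remaining rounds. With $l$ denoting the loser, put
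$$\hat\beta=b_l^r+\sum_{s=r+1}^{\tau}2^{s-r-1}(b_l^s-b_l^{s-1}).$$
The winner pays $(T-A_r)\hat\beta$ and the loser pays $A_r\hat\beta$. These payments may be negative.

Fix a scenario, and let $\beta_j$ be the clipped bid of agent $j$ in phase $L$ if the phases never stop early. It does not depend on her rival's strategy, since the public history is a fixed alternation.

Clipping gives $|\beta_j-b_j^s|\le3\kappa2^{-s}$. So the winner has the larger $\beta$, and minimality of $r$ gives $|\beta_1-\beta_2|=O(\kappa2^{-r})$. Consequently,
$$\mathbb E_G[N_l]=A_r,\qquad\mathbb E_G[\hat\beta]=\min_j\beta_j,\qquad A_r|\beta_1-\beta_2|=O(\kappa nL).$$

Agent $i$ earns $(T-A_r)(\theta_i-\beta_{3-i})$ in expectation if she wins, and $A_r(\theta_i-\beta_i)$ if she loses. Under any strategy, this is at most $T(\theta_i-\beta_{3-i})^++O(\kappa nL)$.

On $\mathcal E$, recommended bids are never clipped, and $T|\beta_i-\theta_i|=O(\kappa n)$. The recommended strategy therefore earns at least $T(\theta_i-\beta_{3-i})^+-O(\kappa nL)$. This bounds the gain.

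If both agents follow the recommendation, then on $\mathcal E$ the expected revenue is $T\min_j\beta_j\ge T\theta_{(2)}-O(\kappa n)$, and the welfare regret is at most $A_r|\beta_1-\beta_2|+O(\kappa n)$. The complement of $\mathcal E$ contributes $O(1)$. ∎

## D. Auxiliary lemmas

**Lemma 10** (Mitzenmacher & Upfal, 2017, Theorem 4.4). *If $Z$ is a sum of independent Bernoulli variables and $z\ge6\,\mathbb E[Z]$, then $\Pr(Z\ge z)\le2^{-z}$.*

**Lemma 11** (Auer et al., 2002, Theorem 5.1 and its proof). *There is an absolute constant $c_0>0$ such that, for $T\ge K\ge2$, every bandit algorithm has expected regret at least $c_0\sqrt{KT}$, relative to the best mean, on some instance with Bernoulli rewards.*
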